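# Replica Symmetry Breaking for Vertex Cover on Planar Hierarchical Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Planar hierarchical networks are constructed on which the vertex-cover problem, perturbed by independent random fields on all vertices, has the solution landscape of a mean-field spin glass. The networks have maximum degree three and fill a two-dimensional square with edges of bounded length. They are designed for a given number $k$ of steps of replica symmetry breaking, a given bounded field distribution without atoms, and a given small field strength $h_0$. Their wiring is random but independent of the fields. For every strength between $h_0$ and $2h_0$, held fixed as the system grows, the distances between sampled covers become ultrametric and the cluster weights converge to a $k$-step Ruelle cascade. This holds for minimum covers, and for the hard-core gas at every sufficiently large chemical potential. The proof combines two renormalization-group flows. One hides the long connections from the fields, and the other carries the frozen phase of a random energy model from each length scale to the next.

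## I. Introduction

This paper concerns the landscape of optimal vertex covers on networks with a two-dimensional geometry. A vertex cover is a set of vertices that meets every edge. Its complement is a configuration of a hard-core lattice gas, and minimum covers are the densest packings. On Erdős–Rényi graphs of mean degree above $e$, replica calculations and numerical clustering point to replica symmetry breaking (RSB): the solutions fall into many clusters, nested like a tree [1,2]. Boettcher and Hartmann [3] looked for such structure on the planar, hierarchical Hanoi networks. They saw nested clusters in small systems, but their simulations indicate that the structure fades as the size $N$ grows. Can any planar network with short edges keep it?

The question needs some care. Rigid wires easily produce a planar graph with a few prescribed, distant solutions. But random fields of strength $h$ shift the free energies of these solutions against each other by about $h\sqrt N$, so only one remains. True RSB survives such a perturbation, because new clusters replace the old ones. In two dimensions random fields usually destroy order [4], as they do for the hard-core gas on the square lattice [5].

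We therefore put a random field on every vertex. Let $\sigma_i=1$ mark the uncovered vertices of a graph, and consider

$$
P(\sigma)\propto\exp\Big(\sum_i(\mu+h\eta_i)\sigma_i\Big)\prod_{\langle i,j\rangle}(1-\sigma_i\sigma_j),\tag{1}
$$

with i.i.d. $\eta_i$. The limit $\mu=\infty$ is a measure on the minimum covers. *Replicas* $\sigma^1,\sigma^2,\dots$ are independent samples from Eq. (1), and $d(\sigma,\sigma')=N^{-1}\sum_i|\sigma_i-\sigma_i'|$.

The $k$-step Parisi landscape is the *Ruelle cascade* with parameters $0<x_1<\dots<x_k<1$ [6]. In a rooted tree of height $k$, the children of each node at height $j-1$ carry the points of an independent Poisson process of intensity $u^{-1-x_j}du$ on $(0,\infty)$. Leaves $\alpha^1,\alpha^2,\dots$ are sampled with probability proportional to the product of the points on their paths. We write $\alpha\wedge\alpha'\in\{0,\dots,k\}$ for the length of the common part of two paths.

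**Theorem.** *Fix a law for $\eta$ on $[-1,1]$ without atoms, numbers $0<\zeta_1<\dots<\zeta_k<1$, and $\varepsilon\in(0,1)$. For every sufficiently small $h_0>0$ there are $\mu_0<\infty$, $\gamma>0$ and random graphs $G_L$, drawn independently of the fields and with $N\to\infty$ vertices as $L\to\infty$, such that the following holds.*

*(a) $G_L$ has maximum degree three and treewidth $O(N^\varepsilon)$. It can be drawn without crossings in a square of side $O(\sqrt N)$, with vertices at least a unit apart and edges of bounded length.*

*(b) Let $h\in[h_0,2h_0]$ and $\mu\in[\mu_0,\infty]$. There are $0<x_1<\dots<x_k<1$ with $|x_j-\zeta_jh_0/h|\le\varepsilon$, and non-random distances $d_j=d_j(L)$ with $d_{j-1}-d_j\ge\gamma$, such that*

$$
d(\sigma^l,\sigma^{l'})-d_{J_{ll'}}\to0\quad\text{in probability}\qquad(l<l'),
$$

*where $J_{ll'}\in\{0,\dots,k\}$ is the index of the nearest $d_j$. The array $(J_{ll'})$ converges in finite-dimensional distributions to the array $(\alpha^l\wedge\alpha^{l'})$ of the Ruelle cascade with parameters $x_j$.*

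*(c) The finite-dimensional distributions conditional on $G_L$ converge in probability to the same limit.*

Thus there are infinitely many clusters in the limit. They are ultrametric, and their weights fluctuate with the fields and obey the Ghirlanda–Guerra identities. The distance $d_j$ has mean probability $x_{j+1}-x_j$, where $x_0=0$ and $x_{k+1}=1$ [6].

The closest result we know for a short-range model is due to Chatterjee [7]. He obtains RSB and ultrametricity in the random-field Ising model with fields of strength $N^{-1/2}$. That model has two pure states and violates the Ghirlanda–Guerra identities, and its RSB disappears for Gaussian fields of fixed strength. Franz, Parisi and Ricci-Tersenghi [8] prove that the overlap fluctuates, also in a field, for couplings of unbounded range, and they leave its law and ultrametricity open. Vijay, Kim and Lee [9] find Parisi hierarchies on a lattice in the limit of infinitely many spin components. Glassy order has also been proved on expanders [10] and studied in a long-range hierarchical random energy model [11]. The Theorem has two dimensions, bounded range, binary variables and fixed disorder, and it identifies the full limit law. The price is a purpose-built network that is not translation invariant.

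Several known ideas enter the construction. Random parity checks on spins in a field give a random energy model [12], and hierarchical codes give its generalized version [13]. Our wires are protected by concatenating Shor's code, as in fault-tolerant computation [14]. That such alternating repetition and parity structures stabilize a two-dimensional classical model was shown by Balasubramanian, Davydova, Lin and Thorngren [15]. We prove the version we need, which covers whole circuits, with the Hilbert–Schmidt norms and gauge transformations of Kennedy and Rychkov [16]. The main new step is a renormalization group (RG) for the frozen phase, which shows that a very small number of long connections suffices to sustain it.

Section II describes the networks. In Sec. III the gas is rewritten as a tensor network and reduced to a recursion, whose flow is analyzed in Sec. IV. Section V derives the solution landscape, and Sec. VI concludes. Three technical parts are deferred to the Appendix.

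## II. Geometry of the Networks

### A. Tiles and Gadgets

A *tile* is a square with at most one *leg* on each side, together with a nonempty affine subspace $\mathcal A$ of allowed leg values in $\mathbb F_2$. Examples are *wires* (two equal legs), crossings, copy nodes, parity checks and constants. If a graph is partitioned into cliques, a *perfect packing* is a hard-core configuration with one particle in each clique.

**Lemma 1.** *Every tile has a gadget: a plane graph of maximum degree three, partitioned into cliques, in which each leg is a two-vertex clique on the boundary whose vertices have degree two. The position of the particle on a leg encodes its value. The number of perfect packings with given leg values is the indicator $1_{\mathcal A}$.*

The proof is in Appendix A. Adjacent gadgets share their legs, which preserves planarity and the degree bound.

We need two further gadgets, each with one leg. A *display* is a cycle with $2\ell$ vertices besides those of the leg. It has one perfect packing for each leg value, and we mark one interior vertex that is occupied for the value 1. A *source* has two perfect packings for the value 0 and one for the value 1.

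### B. Protected Tiles

A *codeword* for a bit $y$ is a $3\times3$ binary array whose rows are constant and whose columns sum to $y$. A *projector* connects arrays $s$ and $s'$ by the equations

$$
s_{ij}=s_{i,j+1},\qquad z_{ij}=z_{i,j+1},\qquad s'_{ij}=s_{ij}+z_{i-1,j}+z_{ij}.\tag{2}
$$

Here $z_{1j},z_{2j}$ are internal bits and $z_{0j}=z_{3j}=0$. There is one solution if $s$ and $s'$ are codewords for the same bit, and none otherwise. Each $s_{ij}$ and each internal bit has its own copy node. The first two kinds of equation are edges between copy nodes, called *rungs*, and the third kind is a parity node. All nodes have degree at most four.

The *block* of a tile consists of nine copies of the tile, indexed by $(i,j)$, followed on each leg by two projectors in series. We draw it as a $\lambda\times\lambda$ array of squares, where $\lambda$ is a fixed odd number. Each square is empty or holds a node, a wire or a crossing. The nine strands of a leg leave at standard positions.

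A tile of *depth* 0 is a gadget. A tile of depth $m+1$ is a block made of tiles of depth $m$. An *adapter* from depth $m$ to $m+1$ is a similar array of depth-$m$ tiles. It requires an array to be a codeword for its single input bit, and then applies two projectors.

### C. Cells

For an even integer $p\ge8$ and an integer $K$, put $w_0=1$ and

$$
K_n=2^nK,\quad b_n=K_n^p,\quad w_n=K_nw_{n-1},\quad r_n=\tfrac12b_nw_{n-1},\quad B_n=b_{n+1}w_n^8,\quad m_n=\lceil4\log_2B_n\rceil .
$$

A *cell* of level $n$ ends in a *cable* of $w_n$ parallel chains, each made of $2B_n9^{m_n}$ wires of depth $m_n$. The cable carries a *label* $a\in\mathbb F_2^{w_n}$. The rest of the cell is its *core*.

A cell of level 0 is a display, joined to its cable by adapters from depth 0 to $m_0$.

A cell of level $n\ge1$ contains $b_n$ independent cells of level $n-1$, its *children*. Their labels form a *tuple* $t$. A circuit of depth-$m_{n-1}$ tiles imposes

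$$
At+c=(0,a)+e\qquad\text{in }\mathbb F_2^{r_n}\times\mathbb F_2^{w_n},\tag{3}
$$

where the matrix $A$ and the vector $c$ are uniformly random. Adapters lead $a$ to the cable. Each error bit $e_i$ is copied, through adapters, to $4B_{n-1}^2$ sources. This makes $e\ne0$ very costly but leaves every label attainable. The circuit is a crossbar with $O(B_{n-1}^3)$ tiles other than wires, and $t,a$ determine all its bits. A cell of level $n$ contains $M_n=w_n^p$ displays.

The network $G_L$ has $k$ *tiers*. Put $w=w_L$, $b=w^6$ and $r=bw/2$. Each tier consists of $b$ cells of level $L$ and $w^3$ *auxiliary cells*. An auxiliary cell is a cell of level 0 whose single chain has the depth and length used at level $L$. Let $t_j$ collect the labels of tier $j$. One last circuit of depth $m_L$, again with error bits, imposes

$$
A_jt_j=c_j(t_1,\dots,t_{j-1})\quad\text{in }\mathbb F_2^r,\qquad j=1,\dots,k.\tag{4}
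$$

The matrices $A_j$ and the affine maps $c_j$ are independent and uniform. We take $L$ so large that this circuit has at most $B_L$ inputs.

The tiers differ in the length of their displays. Let $\beta$ be the number for which a bit with Gaussian log-odds of mean 0 and variance $\beta^2$ has mean entropy $\frac12$, in bits. Tier $j$ uses

$$
\ell_j=\big\lceil\beta^2/(2\zeta_j^2h_0^2\operatorname{Var}\eta)\big\rceil .\tag{5}
$$

The constants are chosen in the order $p$, $h_0$, $\mu_0$, $K$. Part (a) of the Theorem is verified in Appendix C.

## III. Vertex-Cover Problem as a Tensor Network

A leg of a gadget has three states: 0, 1 and empty. Split the weight of a particle on a leg evenly between its two gadgets, and sum over the interior of each gadget. The partition function becomes a contraction of tensors with legs $\mathbb R^3$.

Generally, each leg will carry a Euclidean space containing $\mathbb R^2$, the span of the two bit values. The *ideal* tensor of a tile is $1_{\mathcal A}$, extended by zero. A tensor is *$\delta$-good* if, after multiplication by a positive normalization, it is within $\delta$ of the ideal one in Hilbert–Schmidt norm. By Cauchy–Schwarz this norm is submultiplicative under contraction, in every dimension.

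By Lemma 1, all tiles of depth 0 are $\delta_0$-good for all field values, and $\delta_0\to0$ as $h_0\to0$ and $\mu_0\to\infty$.

### A. RG for the Tiles

Let $\mathcal V$ be the isometry sending a bit to the normalized sum of its codewords. An ideal projector is a multiple of $P=\mathcal V\mathcal V^{T}$.

**Lemma 2.** *In an ideal block, replace one tile by an arbitrary tensor, and apply $\mathcal V^T$ to every outer leg. The result is a multiple of $1_{\mathcal A}$.*

*Proof.* The value at $y$ is a sum over bit assignments that satisfy all other tiles and show codewords for $y$ on the outer legs. Every node, and every edge except the rungs, belongs to one column $j$. Let row $i$ consist of the edges carrying some $s_{ij}$ or $s'_{ij}$, together with the rungs between the $s_{ij}$. The faulty tile is a node, a wire or a crossing, so it meets at most two columns and two rows.

In an untouched column the projectors preserve the column sum. Hence $y$ is a sum of three points of $\mathcal A$, and so lies in $\mathcal A$. If $y,y'\in\mathcal A$, add $y+y'$ to an untouched row, leg by leg. This matches the assignments for $y$ with those for $y'$ without changing the arguments of the faulty tensor. ∎

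In particular, the ideal block is a positive multiple of $\hat T=(\mathcal V\otimes\dots\otimes\mathcal V)1_{\mathcal A}$. On its outer legs we identify $\mathbb R^2$ with the range of $\mathcal V$. A *gauge* on a leg applies $g^{-1}$ to the tensor on one side and $g^T$ to the tensor on the other, which leaves the contraction unchanged.

**Lemma 3.** *There is an absolute constant $C$ such that, for small $\delta_0$, the legs can be gauged to make every depth-$m$ tile $\delta_m$-good, with $\delta_{m+1}=C\delta_m^2$. An adapter from depth $m$ is then a $C\delta_m$-good wire. The total gauge on a depth-$m$ leg has condition number at most $2^{9^m}$, and it depends only on the fields in the two tiles or adapters that the leg joins. The normalization of a tile depends only on the fields in that tile and its neighbors.*

*Proof.* Expand a block to first order in the errors $\delta=\delta_m$ of its tiles. If the error lies outside the outer projectors, the term is in the range of $P$ on every leg. By Lemma 2 it is a multiple of $\hat T$.

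If the error lies in the outer projector of leg $l$, the inner projector is ideal. The term is then $E\hat T$, for an operator $E$ on that leg. Its part $PEP\,\hat T$ is again a multiple of $\hat T$. Let $F_l$ be the sum of the remaining parts $(1-P)EP$. Then $\|F_l\|=O(\delta)$, and the normalized block equals

$$
\Big(\bigotimes_l(1+F_l)\Big)\hat T+O(\delta^2).
$$

Let $F,F'$ be these operators for the two sides of a leg, and take $g=1+F-F'^{T}$. Since $F^TP=F'^TP=0$, both $g^{-1}(1+F)P$ and $g^T(1+F')P$ equal $P+O(\delta^2)$. So the gauged block is $O(\delta^2)$-good. We define $F$ in the same way for an adapter, for which the bound $O(\delta)$ is immediate.

The condition numbers obey $\kappa_{m+1}\le2\kappa_m^9$, with $\kappa_0=1$. Finally, $g$ is computed from tiles in the two outer projectors at the leg. All neighbors of those tiles lie in the two blocks, so the statements about dependence follow by induction. ∎

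For small $\delta_0$ we have $\delta_m\le e^{-2^m}$, and hence $\delta_{m_n}\le e^{-B_n^4}$.

### B. Recursion for the Labels

Detach a cell $u$, and close the $i$-th chain of its cable with a *cap*: a one-leg tile of the same depth, without fields, that prescribes the value $a_i$. The Gibbs weights of this graph, with the normalizations above, define a positive measure $\nu_u^a$ on configurations of the core. Let $Z_u(a)$ be its mass, and put $|Z_u|=\sum_aZ_u(a)$.

These objects depend only on the wiring and fields in $u$. They are therefore i.i.d. over the children $v$ of a cell, and independent of that cell's $A$ and $c$. For a tuple $t$ write $\nu^t=\bigotimes_v\nu_v^{t_v}$, with mass $Z(t)$.

**Lemma 4.** *All $Z_u(a)$ are positive. Let $u$ have level $n\ge1$, and put $B=B_{n-1}$. After multiplying all $\nu_u^a$ by one positive constant,*

$$
\Big|\nu_u^a(f)-\sum_{t:\,At+c=(0,a)}\nu^t(f)\Big|\le e^{-B^2}\prod_v|Z_v|\tag{6}
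$$

*for every function $|f|\le1$ of the children's cores. The Gibbs weights of $G_L$ have positive total mass and obey the same estimate, with $B=B_L$ and the sum over solutions of Eq. (4).*

This is proved in Appendix B, for all wirings and field values. At $\mu=\infty$ the tensor network sums over perfect packings. Positivity shows that these exist, so they are exactly the complements of the minimum covers.

## IV. RG for the Label Weights

Fix a tier. For an exponent $x$ and a cell $u$ of level $n$, define

$$
\pi_u(a)=\frac{Z_u(a)^x}{\sum_{a'}Z_u(a')^x},\qquad D_u(a)=-\log_2\pi_u(a).
$$

Let $H_u$ and $V_u$ be the mean and variance of $D_u$ under $\pi_u$. Since there are $2^{w_n}$ labels,

$$
0\le H_u\le w_n,\qquad\pi_u(D_u>w_n+y)\le2^{-y}.\tag{7}
$$

Let $\bar\sigma^a\in[0,1]^{M_n}$ list the mean occupations of the marked vertices under $\nu_u^a/Z_u(a)$. The quantity

$$
\Gamma_u=\frac1{M_n}\sum_{a,a'}\pi_u(a)\pi_u(a')\,\|\bar\sigma^a-\bar\sigma^{a'}\|^2\in[0,1]
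$$

measures how much of the cell changes with its label. With $\mathbb E$ the average over wiring and fields, the RG will preserve the conditions

$$
\mathbb EH_u=\tfrac12w_n,\qquad\mathbb EV_u\ge c_0w_n^2 .\tag{8}
$$

### A. Initial Conditions

At level 0 we have $(Z(0),Z(1))=\mathsf M\psi$. Here $\psi\in\mathbb R^3$ is the tensor of the display, including only its interior fields. The $2\times3$ matrix $\mathsf M$ is nonnegative and independent of those fields. By Lemma 3 it tends to $(I\;\,0)$ as $h_0\to0$ and $\mu_0\to\infty$, uniformly in $K$.

At $\mu=\infty$, $\ln(\psi_1/\psi_0)$ is an alternating sum of $2\ell_j$ terms $h\eta_i$. Let $h_0\to0$, with $\mu_0$ large depending on $h_0$, and take $x=\zeta_jh_0/h$. By Eq. (5) and the central limit theorem, $x\ln[Z(1)/Z(0)]$ tends to a centered Gaussian of variance $\beta^2$. Also $\bar\sigma^a\to a$ in probability. Both limits are uniform in $h$ and $\mu$.

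The limiting mean entropy is strictly decreasing in $x$. So, by continuity, there is an exponent $x^{(0)}=(1+o(1))\zeta_jh_0/h$ at which Eq. (8) holds and $\mathbb E\Gamma\ge2c_0$, for an absolute constant $0<c_0\le1/20$.

### B. Analysis of the RG Step

**Lemma 5.** *Suppose Eq. (8) holds at level $n-1$ with $x\in[\zeta_1/4,(1+\zeta_k)/2]$, and put $\epsilon=K_n^{-c_0}$. If $K$ is large, there is an $x'$ with $|x'/x-1|\le1/w_n$ at which the cells of level $n$ have these properties:*

*(i) Eq. (8) holds.*

*(ii) With probability $1-O(\epsilon)$, the distribution function of $D_u/w_n$ under $\pi_u$ is within $O(\epsilon)$ of the uniform one on $[0,1]$.*

*(iii) $\mathbb E\Gamma$ has decreased by at most $O(\epsilon)$.*

*The constants depend only on $\zeta_1$, $\zeta_k$ and $p$.*

*Proof.* Write $b=b_n$, $r=r_n$, $w=w_{n-1}$ and $w'=w_n$. Normalize the children by $\sum_aZ_v(a)^x=1$, so that $|Z_v|\le1$. Then $\Pi(t)=Z(t)^x=2^{-D(t)}$ is a product probability, with $D(t)=\sum_vD_v(t_v)$. Let $\bar D$ and $\Sigma^2$ be the mean and variance of $D$ under $\Pi$.

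*The spectrum of tuples.* By Eqs. (7), (8) and Hoeffding's inequality, with probability $1-O(\epsilon)$,

$$
\tfrac12c_0bw^2\le\Sigma^2\le Cbw^2,\qquad|\bar D-r|\le\Sigma\sqrt{\ln K_n}.
$$

Fix such children. Let $\rho$ be the density at $r$ of the Gaussian with mean $\bar D$ and variance $\Sigma^2$. Then $c\sqrt{K_n/b}\le\rho w'\le1$, and the density is $\rho\,(1+O(K_n^{-1/2}))$ throughout $[r-w',r+2w']$.

The third moments of the $D_v$ are $O(w^3)$. The Berry–Esseen theorem [17] therefore approximates the distribution function of $D$ to within $O(b^{-1/2})$. For intervals $I$ in the range above,

$$
\Pi(D\in I)=\rho w'\,\big(|I|/w'+O(K_n^{-1/2})\big).\tag{9}
$$

*Survivors.* A tuple *survives with label $a$* if $At+c=(0,a)$. The vectors $At+c$ are uniform and pairwise independent. Put

$$
s=w'K_n^{-1/2},\qquad Q=2^{-r}\rho w'\ge c\,2^{-r}b^{-1/2}.
$$

Note that $2^{-s}$ is smaller than any power of $K_n^{-1}$. Call $t$ *regular* if $s\le D(t)-r\le w'-s$. Call a regular survivor *isolated* if no other regular survivor has its label. The remaining survivors are of four kinds.

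1. At most $2^{r-s}$ tuples have $D<r-s$. With probability at least $1-2^{-s}$, none survives.
2. Survivors with $D$ within $s$ of $r$ or of $r+w'$ have expected $\Pi$-mass $O(K_n^{-1/2})Q$, by Eq. (9).
3. There are at most $2^{r+w'-s}$ regular tuples. So the regular survivors that are not isolated have expected $\Pi$-mass at most $2^{-r-s}$.
4. The tuples with $D>r+w'+s$ have total weight $\sum Z(t)\le2^{-(1/x-1)(r+w'+s)}$. Let $R_4(a)$ be the weight of those that survive with label $a$. By Jensen's inequality,

$$
\mathbb E\sum_aR_4(a)^x\le2^{w'}\Big(2^{-r-w'}\,2^{-(1/x-1)(r+w'+s)}\Big)^x=2^{-r-(1-x)s}.
$$

Let $R(a)$ be $e^{-B^2}$ plus the weight of all survivors of these kinds with label $a$. The map $y\mapsto y^x$ is subadditive, and $r+w'\le B$. Markov's inequality thus gives, with probability $1-O(\epsilon)$,

$$
\sum_aR(a)^x\le\epsilon Q,\tag{10}
$$

and the same bound for the $\Pi$-mass of the third kind.

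For any set of regular tuples, the surviving $\Pi$-mass has variance at most $2^{-2r-s}$. Apply Chebyshev's inequality and Eq. (9) at $O(1/\epsilon)$ values of $y$, and use monotonicity in between. With probability $1-O(\epsilon)$,

$$
\Pi\big(t\text{ isolated},\ D(t)-r\le yw'\big)=(y+O(\epsilon))\,Q\qquad(0\le y\le1).\tag{11}
$$

*The new labels.* Let $t^a$ be the isolated survivor with label $a$, and read $Z(t^a)=0$ if there is none. Lemma 4 gives $|Z_u(a)-Z(t^a)|\le R(a)$. When $t^a$ exists, it also gives $\|\bar\sigma^a-\bar\sigma^{t^a}\|_\infty\le\min\{1,R(a)/Z_u(a)\}$, where $\bar\sigma^t$ refers to $\nu^t$. Hence

$$
|Z_u(a)^x-\Pi(t^a)|\le R(a)^x,\qquad Z_u(a)^x\,\|\bar\sigma^a-\bar\sigma^{t^a}\|_\infty\le R(a)^x.\tag{12}
$$

By Eqs. (10)–(12), $\pi_u$ is within $O(\epsilon)$, in total variation, of $\Pi$ conditioned on the isolated survivors. Outside a set of mass $O(\epsilon)$ we have $D_u(a)=D(t^a)-r+O(\log b)$. This proves (ii) at the old exponent $x$.

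Next consider $\|\bar\sigma^t-\bar\sigma^{t'}\|^2/M_n$ under $\Pi\otimes\Pi$. It is an average of $b$ independent variables in $[0,1]$, with means $\Gamma_v$. The pairs for which it falls more than $\epsilon$ below its mean have mass at most $e^{-2b\epsilon^2}$. Among these, the surviving pairs with $t\ne t'$ have expected mass at most $2^{-2r}e^{-2b\epsilon^2}$. Regular surviving pairs with $t=t'$ have expected mass at most $2^{-2r-s}$. Both bounds are below $\epsilon^2Q^2$. With Eq. (12), we get $\Gamma_u\ge b^{-1}\sum_v\Gamma_v-O(\epsilon)$ with probability $1-O(\epsilon)$. This is (iii) at $x$.

*Adjusting the exponent.* Put $U=D_u/w'$ and $x'=x(1+\tau/w')$, with $|\tau|\le1$. Passing to $x'$ reweights $\pi_u$ by $2^{-\tau U}$ and changes $U$ by $O((1+U)/w')$. By (ii) and Eq. (7),

$$
\mathbb EH_u/w'=\phi(\tau)+O(\epsilon),\qquad\phi(\tau)=\frac{\int_0^1y\,2^{-\tau y}dy}{\int_0^12^{-\tau y}dy}.
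$$

The left side is continuous in $\tau$, while $\phi(0)=\frac12$ and $\phi'(0)<0$. So it equals $\frac12$ for some $\tau=O(\epsilon)$. Such a reweighting preserves (ii) and (iii), and it gives $\mathbb EV_u/w'^2=\frac1{12}+O(\epsilon)\ge c_0$. ∎

The sums $\sum_{n\ge1}1/w_n$ and $\sum_{n\ge1}K_n^{-c_0}$ are as small as we like for large $K$. So Lemma 5 can be iterated indefinitely. In tier $j$ the exponents converge to a limit $x_j$, with $|x_j-\zeta_jh_0/h|\le\varepsilon$ and $0<x_1<\dots<x_k<1$. At every level,

$$
\mathbb E\Gamma\ge c_0 .\tag{13}
$$

## V. The Solution Landscape

We now let $L\to\infty$, with $w=w_L$, $b=w^6$ and $r=bw/2$. Constants may depend on everything except $L$. For each tier, define $\Pi$, $D$, $\bar D$, $\Sigma$ and $\rho$ as above. We use the exponent $x$ of level $L$ and include the auxiliary cells.

By Eqs. (7) and (8), $\Sigma\asymp w^4$ with probability tending to one, and $(\bar D-r)/\Sigma$ is tight. So $\rho w^4$ and its inverse are tight. Discarding events of arbitrarily small probability, we treat tight quantities as bounded.

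### A. Density of States

Put $X(t)=D(t)-r+\log_2\rho$.

**Lemma 6.** *For every bounded interval $I$, $2^{-r}\#\{t:X(t)\in I\}\to\int_I2^y\,dy$ in probability. Moreover, $\sup_y2^{-r-y}\#\{t:X(t)\le y\}$ is tight.*

*Proof.* Let $\chi(\omega)$ be the characteristic function of $D-\bar D$ under $\Pi$. For $|\omega|\le c/w$, the standard third-moment estimate [17, Ch. V] gives

$$
|\chi(\omega)-e^{-\Sigma^2\omega^2/2}|\le Cb^{-1/2}|\Sigma\omega|^3e^{-\Sigma^2\omega^2/3}.
$$

Larger frequencies are controlled by the auxiliary cells. For one such cell put $Y=\log_2[Z(1)/Z(0)]$. Its factor $\chi_0$ in $\chi$ obeys

$$
1-|\chi_0(\omega)|^2=2\pi(0)\pi(1)\,(1-\cos\omega xY).
$$

Condition on the matrix $\mathsf M$ of Sec. IV A. It lies in a fixed compact set of nonnegative matrices near $(I\;\,0)$. For each $y$, $Z(1)-2^yZ(0)$ is a polynomial in the independent atomless variables $e^{h\eta_i}$. It is not the zero polynomial, since $Y$ is nearly Gaussian. Hence $Y$ has no atoms.

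The conditional mean of $(1-|\chi_0|^2)/\omega^2$ is therefore positive and continuous in $(\mathsf M,x,\omega)$, also at $\omega=0$. By compactness, $\mathbb E|\chi_0|^2\le1-c_\Omega\omega^2$ for $|\omega|\le\Omega$. There are $w^3$ auxiliary cells, so $\mathbb E|\chi(\omega)|\le e^{-c'_\Omega w}$ for $c/w\le|\omega|\le\Omega$.

Fourier inversion now gives a local limit theorem for integrable test functions with compactly supported transform. Such functions approximate the indicator of an interval from above and below in $L^1$. Thus, with $\varphi$ the standard Gaussian density,

$$
\sup_y\Big|\Sigma\,\Pi(D\in y+I)-|I|\,\varphi\Big(\frac{y-\bar D}\Sigma\Big)\Big|\to0
$$

in probability. Both claims follow, because $\Pi(t)=\rho\,2^{-r-X(t)}$ and $\log\rho=o(\Sigma)$. ∎

Fix a window $T=\{t:|X(t)|\le y\}$. Then $|T|\asymp2^r$, and the uniform law on $T$ is at most $Cw^4\Pi$.

**Lemma 7.** *For fixed $q\ge2$, the fraction of $(t^1,\dots,t^q)\in T^q$ with $t^1+\dots+t^q\in T$ tends to zero in probability.*

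*Proof.* In one cell of level $L$, draw $a_1,\dots,a_q$ independently from $\pi$, and let $a$ be their sum. Conditioning on all labels but $a_i$ gives

$$
\Pr\big[\pi(a)\ge2^z\pi(a_i)\big]\le2^{-z}\sum_{a'}\pi(a')=2^{-z}.\tag{14}
$$

So $D(a)\ge\max\{D(a_1),D(a_2)\}-\sqrt w$ with probability tending to one. By Lemma 5(ii), $\min\{D(a),w\}$ has overall mean at least $(\frac23-o(1))w$.

Now apply Hoeffding's inequality over the $b$ cells. The sum of $q$ independent samples from $\Pi$ has $D\le0.6\,bw$ with overall probability at most $e^{-cb}$. All points of $T$ satisfy this inequality, and passing to uniform samples from $T$ costs only a factor $(Cw^4)^q$. ∎

### B. Cluster Weights

We condition on the cells and use the randomness of Eq. (4).

**Lemma 8.** *Let $A$ and $c^1,\dots,c^q\in\mathbb F_2^r$ be independent and uniform. The $q$ point processes $\{X(t):t\in T,\ At=c^i\}$ converge to independent Poisson processes of intensity $2^X dX$ on $[-y,y]$. With probability tending to one, all the tuples that occur are distinct and affinely independent.*

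*Proof.* A factorial moment of order $l$ is a sum over $l$ distinct pairs $(t,i)$. If the tuples are affinely independent, all $l$ equations hold with probability $2^{-rl}$.

Otherwise, choose a maximal affinely independent subset, of size $l'<l$. If some tuple lies outside it, that tuple is a sum of at least three of its members. By Lemma 7 there are $o(|T|^{l'})$ such terms, each of probability at most $2^{-rl'}$. If no tuple lies outside it, some tuple occurs with two indices $i$. There are $O(|T|^{l'})$ such terms, each of probability at most $2^{-r(l'+1)}$.

The dependent terms therefore contribute $o(1)$, which proves the last claim. By Lemma 6, the remaining terms converge to the Poisson factorial moments. ∎

Apply Lemma 8 to one tier after another. The partial solutions $(t_1,\dots,t_{j-1})$ within the windows are tight in number and affinely independent. So the values of $c_j$ at these points are independent and uniform, as the lemma requires.

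Up to a common factor, the weight of a solution is $\prod_ju_j(t_j)$, where $u_j=2^{-X/x}$ in tier $j$. The intensity $2^XdX$ becomes a multiple of $u^{-1-x_j}du$. Thus the solutions within the windows converge to a truncated Ruelle cascade.

It remains to remove the truncation. In this paragraph $x_j$ stands for the exponent at level $L$. For a fixed prefix $(t_1,\dots,t_{j-1})$, let $W_j$ be the sum of $u_j\cdots u_k$ over its completions, with $W_{k+1}=1$. The law of $W_j$ does not depend on the prefix, and $W_{j+1}$ is independent of $A_j,c_j$. Lemma 6 gives $2^{-r}\#\{u_j\ge u\}\le Cu^{-x_j}$. Consequently,

$$
\Pr(W_j>z)\le2^{-r}\sum_t\mathbb E\min\{1,u_j(t)W_{j+1}/z\}\le Cz^{-x_j}\,\mathbb EW_{j+1}^{x_j}.
$$

By downward induction, $W_j$ has bounded moments of every fixed order below $\lim x_j$. Now fix $\xi$ strictly between the limits of $x_j$ and $x_{j+1}$. The part of $W_j$ with $u_j\le u_0$ has $\xi$-th moment at most

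$$
2^{-r}\sum_{u_j(t)\le u_0}u_j(t)^\xi\;\mathbb EW_{j+1}^\xi\le Cu_0^{\xi-x_j}.
$$

A continuation with $X<-y$ exists with probability $O(2^{-y})$. Choosing the windows successively for $j=1,\dots,k$ therefore makes the omitted weight arbitrarily small in probability, uniformly in large $L$.

Hence the branching pattern of solutions sampled by weight converges to $(\alpha^l\wedge\alpha^{l'})$. By Lemma 8, two sampled solutions that differ in one tier differ in all later tiers, with probability tending to one.

The total weight of the solutions is at least $e^{-CB_L}$ with probability tending to one, while the error in Lemma 4 is at most $e^{-B_L^2}$. Up to an error $o(1)$ in total variation, a replica is thus obtained on the cores by sampling a solution $t$ by weight and then sampling from the product measure $\nu^t/Z(t)$.

### C. Distances

For a cell of level $L$, let $\Delta(a,a')\le CM_L$ be the mean Hamming distance on the core between independent samples with labels $a$ and $a'$. In tier $j$ put

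$$
\Delta_j^{=}=\mathbb E\sum_a\pi(a)\Delta(a,a),\qquad\Delta_j^{\ne}=\mathbb E\sum_{a,a'}\pi(a)\pi(a')\Delta(a,a').
$$

Each vertex contributes to $\Delta_j^{\ne}-\Delta_j^{=}$ twice the $\pi$-variance of its mean occupation. Keeping only the marked vertices and using Eq. (13), we find $\Delta_j^{\ne}-\Delta_j^{=}\ge c_0M_L$.

Fix a tolerance $\delta>0$. By Hoeffding's inequality, $\sum_v\Delta(t_v,t_v)$ is within $\delta bM_L$ of $b\Delta_j^=$, outside a set of expected $\Pi$-mass $e^{-cb}$. Likewise $\sum_v\Delta(t_v,t_v')$ is close to $b\Delta_j^{\ne}$ under $\Pi\otimes\Pi$. The exceptions form a vanishing fraction of $T$ and of $T^2$. So, with probability tending to one, none occurs among the solutions in the windows.

Given their solutions, the replicas are independent from cell to cell, and their Hamming distance concentrates at its mean. By Appendix C, only $o(N)$ vertices lie outside the level-$L$ cores, and $N\asymp bM_L$. The law of large numbers gives $N/\mathbb EN\to1$. Two replicas whose solutions agree in exactly the first $j$ tiers are therefore at distance $d_j+o(1)$, where

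$$
d_j=\frac b{\mathbb EN}\Big(\sum_{i\le j}\Delta_i^{=}+\sum_{i>j}\Delta_i^{\ne}\Big).
$$

The gaps are at least $c_0bM_L/\mathbb EN$, which is bounded below by some $\gamma>0$. This proves part (b).

### D. Fixing the Network

Put two independent sets of fields on the same $G_L$. In each tier they give measures $\Pi,\Pi'$ and windows $T,T'$. Equation (14) remains valid when $a_i$ is drawn from $\pi'$ and $\pi(a_i)$ is replaced by $\pi'(a_i)$. Hence Lemma 7 holds for $T\cup T'$. Also,

$$
|T\cap T'|\le C2^rw^4\sum_t\sqrt{\Pi(t)\Pi'(t)}.
$$

The sum factorizes over the cells, and each factor is at most one. An auxiliary cell has two independent, nearly Gaussian log-odds, so its factor has mean at most $1-c$. Thus $|T\cap T'|=o(2^r)$ in probability.

The proof of Lemma 8, applied to $T\cup T'$, now shows that the two sets of fields give independent cascades in the limit. For any event concerning finitely many $J_{ll'}$, the second moment of its probability conditional on $G_L$ therefore tends to the square of the limiting mean. This proves part (c). ∎

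## VI. Conclusions

Planarity, degree three, short edges and random fields of fixed strength do not together force a simple landscape of vertex covers. On the networks built here, the nested clusters that fade on the Hanoi networks persist, and they follow the Parisi statistics exactly. The fields need no tuning within their window, because each RG step adjusts the exponent $x$ to the available entropy. Any argument that excludes RSB in two dimensions must therefore use more than locality and independent disorder. There is no conflict with the self-averaging results of Newman and Stein [18], which concern translation-covariant states in infinite volume.

The Theorem says nothing about periodic lattices or the Edwards–Anderson model, and its constants are far beyond the reach of simulation. It would be interesting to treat unbounded fields, to obtain continuous RSB, and to find the smallest treewidth at which RSB survives disorder.

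## Appendix

### A. Construction of the Gadgets

We adapt the usual reduction to vertex cover [19]. A *variable* is an even cycle, partitioned into alternate edges. Its two perfect packings are its two values, and any one of these edges can serve as a leg.

An edge between two cycles forbids any chosen pair of values. A three-literal clause is a triangle, each of whose vertices is joined to a cycle vertex that is occupied when the corresponding literal is false. The triangle then has as many placements as there are true literals. With long enough cycles, each vertex receives at most one extra edge, and leg vertices receive none.

To impose $z=y\wedge y'$, add a variable $q$ and the constraints

$$
z\Rightarrow y,\quad z\Rightarrow y',\quad q\Rightarrow y,\quad q\Rightarrow\neg y',\quad\neg y\vee q\vee z .
$$

They force $z=y\wedge y'$ and $q=y\wedge\neg y'$, with exactly one true literal in the clause. They can be drawn as the four-cycle $y,q,y',z$ with the triangle inside, so all terminals are on the outer face.

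Negation is a choice of attachment vertex. A crossing can be replaced by a planar circuit of AND and NOT gates [20]. So we can compute $1_{\mathcal A}$ by a planar circuit with the legs on the boundary, and the legs determine the packing. A pendant vertex, taken as its own clique, forces the output to be 1. This proves Lemma 1.

A source is a variable together with a two-vertex clique. One vertex of that clique is joined to a cycle vertex occupied for the value 1.

### B. Derivation of the Recursion

We prove Lemma 4. Write $B=B_{n-1}$ and $m=m_{n-1}$. On a bundle of legs, let $\mathcal P$ project onto the span of the bit configurations, and define the cone $\mathcal C=\{\Psi:\|\Psi\|\le2\|\mathcal P\Psi\|\}$.

Contract everything behind a cross-section of a cable, with a function $f$ of the core inserted. Call the gauged vector $\Psi^{\rm in}[f]$ at the start of the cable, and $\Psi^{\rm out}[f]$ just before its last wires. By Lemma 3, neither depends on what is attached to the cable. The last wires and the caps form a functional $\mathcal L_a$ with $\nu^a(f)=\mathcal L_a\Psi^{\rm out}[f]$. We use the same notation for the bundle of all children, which has at most $B$ chains.

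We argue by induction, with the additional claim that $\Psi_u^{\rm in}[1]\in\mathcal C$. At level 0 this claim and positivity follow from Lemma 3, since $\psi_0,\psi_1>0$ and the empty component of $\psi$ is negligible for large $\mu_0$.

Each layer of wires differs from $\mathcal P$ by at most $e^{-B^4/2}$ in operator norm. Each $\mathcal L_t$ differs from the coordinate functional of $t$ by at most the same amount, even when composed with the whole cable. It follows that

$$
\|\Psi\|\le3\sum_t|\mathcal L_t\Psi|\quad(\Psi\in\mathcal C),\qquad\|\Psi_v^{\rm in}[1]\|\le3|Z_v|.\tag{B1}
$$

We first show, for $|f|\le1$, that

$$
\|\Psi^{\rm out}[f]\|\le3\prod_v|Z_v|.\tag{B2}
$$

If this vector lies in $\mathcal C$, use Eq. (B1) and $|\nu^t(f)|\le Z(t)$. Otherwise the vector is outside $\mathcal C$ all along the cable, since every layer maps $\mathcal C$ into itself. Each layer then shrinks it by a factor of at least 5. Before gauging, $|\Psi^{\rm in}[f]|\le\Psi^{\rm in}[1]$ entry by entry. So Lemma 3 gives

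$$
\|\Psi^{\rm in}[f]\|\le2^{B9^m}3^B\prod_v|Z_v|.
$$

The $2B9^m-1$ layers absorb this prefactor, which proves Eq. (B2).

Now consider the part of $u$ between the children's outgoing cross-section and the start of its own cable. Merge every run of wires into one tensor. A run has length at most $e^B$ by Appendix C, so it is $2e^B\delta_m$-good. A chain of outgoing adapters is $O(\delta_m)$-good. A source with its adapters is, up to a factor, a vector of norm at most 2 with bit components $(1,\theta)$, where $\frac14\le\theta\le\frac34$.

There are $O(B^3)$ tensors in all, each of bounded norm. Replacing all but the sources by ideal tensors changes the contraction by at most $e^{O(B^3)}\delta_m\le e^{-B^4/2}$. The result is the matrix

$$
\Theta(a,t)=\prod_i\theta_i^{e_i},\qquad e=At+c+(0,a),\qquad4^{-4B^2}\le\theta_i\le(3/4)^{4B^2}.
$$

By Eq. (B2), and up to a common positive factor,

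$$
\Psi_u^{\rm in}[f]=\Big(\sum_t\Theta(a,t)\,\nu^t(f)\Big)_a+O(e^{-B^4/3})\prod_v|Z_v|.
$$

The same formula then holds for $(\nu_u^a(f))_a$. Since $\Theta\ge4^{-4B^3}$, taking $f=1$ gives positivity and $\Psi_u^{\rm in}[1]\in\mathcal C$. Since $(3/4)^4<e^{-1}$, dropping the terms with $e\ne0$ gives Eq. (6). The last circuit is the special case without an output. ∎

### C. Layout in the Plane

Here $C$ denotes absolute constants. A tile of depth $m_n$ has side $\lambda^{m_n}\le B_n^C$. Place the children of a level-$n$ cell in a $\sqrt{b_n}\times\sqrt{b_n}$ array, separated and surrounded by corridors of width $B_n^C$. The corridors hold the wires from the children, routed like a comb, as well as the circuit, the adapters and the cable. The side lengths obey

$$
S_0\le C\ell+B_0^C,\qquad S_n\le\sqrt{b_n}\,(S_{n-1}+2B_n^C),
$$

so that

$$
\frac{S_n}{\sqrt{M_n}}\le S_0+2\sum_{i=1}^n\frac{B_i^C}{w_{i-1}^{p/2}} .
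$$

Since $B_i=w_{i-1}^{8+o(1)}$, the series converges for $p\ge20C$. For $K\ge\max_j\ell_j$, the same formula bounds $S_n$ by a power of $B_{n-1}$ whose exponent depends only on $p$. So for large $K$ every run of wires at level $n$ is shorter than $e^{B_{n-1}}$.

The tiers of $G_L$ are laid out in the same way, in a square of area $O(bM_L)$. The displays alone contain more than $bM_L$ vertices, so $N\asymp bM_L$. Everything outside the level-$L$ cores occupies an area $O(bS_LB_L^C)=o(N)$. A fixed rescaling puts the vertices a unit apart.

Finally, the circuits are joined in a tree by cables of at most $B_L$ chains. Each circuit is a subdivision of a graph with $O(B_L^3)$ nodes. Each tile or chain of adapters has at most $B_L^C$ vertices, and the displays are cycles. The treewidth is therefore at most $B_L^{C'}$ for an absolute $C'$. Since $N\ge w_L^p$, this is $O(N^\varepsilon)$ once $p\ge9C'/\varepsilon$. This proves part (a). ∎
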